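# Privacy for the Experts in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private algorithms for bandits with expert advice protect the losses and treat the advice as public. We ask what it costs to protect the experts instead, so that the actions played reveal little about any one expert's entire sequence of advice. The best expert is then out of reach, and the natural benchmark is the $m$-th best. We show that there is a threshold in $m$ and locate it up to a constant factor. With $K$ actions, $N$ experts and $T$ rounds, the threshold is $\Theta(\sqrt{KT\log(1/\delta)}/\varepsilon)$ under $(\varepsilon,\delta)$-differential privacy with polynomially small $\delta$, and $\Theta(T\log(K)/\varepsilon)$ under pure differential privacy. Below it, every private algorithm has linear regret, even with full information. Above it, an efficient private algorithm has regret $O(\sqrt{KT\log N})$, the rate of non-private EXP4. We also determine the price of privacy against the average of the best $m$ experts, where the transition is gradual.

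## 1 Introduction

In bandits with expert advice, a learner chooses among $K$ actions for $T$ rounds with the help of $N$ experts. In round $t$, expert $j$ recommends a distribution $\mu_t^j$ over the actions. The learner plays an action $I_t$ and sees only its loss $\ell_t(I_t)\in[0,1]$. Writing $L_j=\sum_t\mu_t^j\cdot\ell_t$ for the total loss of expert $j$, the EXP4 algorithm (Auer et al., 2002) guarantees

$$\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t)\Big]-\min_j L_j=O\big(\sqrt{KT\log N}\big).$$

Asi, Raman and Talwar (2025) gave the first differentially private algorithms for this problem. Their definition hides the loss function of one round and regards the advice as public. Often, however, the sensitive information sits with the experts. An expert may be a physician whose recommendations are confidential, or a model trained on one hospital's records. Such an expert influences all $T$ rounds, and EXP4 will imitate a good one more and more closely. Since the learner publishes actions and never has to name an expert, it might still be able to hide each of them. This leads to our question.

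> *How well can a learner do if its actions must be differentially private with respect to everything that any one expert ever recommends?*

Such a learner cannot follow a lone good expert. We therefore compare it with the $m$-th best expert, and ask how large $m$ must be and what regret is then possible.

**Main Contributions.** We show that privacy for the experts is impossible below a threshold on $m$ and costs nothing in the regret rate above it (Table 1). The threshold does not depend on $N$. Our bounds give two separations.

1. **Approximate and pure privacy.** The threshold grows like $\sqrt{KT}$ in the first case and like $T\log K$ in the second.
2. **The $m$-th best expert and the average of the best $m$.** For fixed $K\ge3$ and $\varepsilon$, regret $\tilde O(\sqrt T)$ is possible from $m\approx T^{1/2}$ against the first benchmark, but only from $m\approx T^{3/4}$ against the second.

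Both upper bounds come from one algorithm. Along with each action, it computes a noisy estimate of the inverse probability of that action. The estimate serves as the importance weight, and it also measures how much privacy each expert has just spent. Experts who spend too much are retired, and we show that few ever are.

**Table 1.** Summary of results, with constants suppressed and $\delta=(\varepsilon/T)^2$. The first row assumes $K\log(1/\delta)\le T$. The last assumes $K\ge3$ and $m^\star\lesssim m\lesssim T/\varepsilon$.

| Privacy | Benchmark | Threshold $m^\star$ | Regret for $m\lesssim m^\star$ | Regret for $m\gtrsim m^\star$ |
|---|---|---|---|---|
| $(\varepsilon,\delta)$ | $m$-th best | $\sqrt{KT\log(1/\delta)}/\varepsilon$ | $T$ | $\sqrt{KT\log N}$ |
| $\varepsilon$ | $m$-th best | $T\log(K)/\varepsilon$ | $T$ | $\sqrt{KT\log(eN/m)}$ |
| $(\varepsilon,\delta)$ | average of best $m$ | $\sqrt{KT\log(1/\delta)}/\varepsilon$ | $T$ | $\sqrt{KT\log(eN/m)}+\frac{KT^2\log(1/\delta)}{\varepsilon^2m^2}$, last term tight |

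### 1.1 Related Works

**Bandits with Expert Advice.** Seldin and Lugosi (2016) show that the regret of EXP4 is optimal up to a factor $\sqrt{\log K}$ when $N\ge K$. Regret against a quantile of the experts was introduced by Chaudhuri et al. (2009). Our loss estimator uses implicit exploration (Kocák et al., 2014; Neu, 2015). Neu and Bartók (2016) use random estimates of inverse probabilities for computational reasons.

**Private Online Learning.** Work on private experts and bandits protects the data of a round (Agarwal and Singh, 2017; Asi et al., 2023, 2025; Li and Ye, 2026). We know of no earlier regret bounds for this problem when the protected unit is an expert. Asi et al. (2025) observe that inverse probability weights let one change in the input spread through all later rounds of EXP3. We face the same obstacle.

**Dense Multiplicative Weights.** The closest earlier result is due to Hsu et al. (2014). They solve linear programs while hiding any single constraint, using the capped multiplicative weights of Herbster and Warmuth (2001), and they give up on a few constraints. Their constraints play the role of our experts, and we take the idea of capping weights from them. Their method uses full information and competes with the average of any $m$ experts. Theorem 9 shows that no guarantee of that form can give $\tilde O(\sqrt T)$ regret near our threshold.

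**Private Aggregation.** PATE (Papernot et al., 2017) and Hot PATE (Cohen et al., 2023) privately aggregate the predictions of an ensemble, without losses or regret. Charging each individual separately and removing those whose budget is spent is an established idea (Kaplan et al., 2021; Feldman and Zrnic, 2021), which Hot PATE also applies to ensembles. Our lower bounds for approximate privacy adapt the fingerprinting method (Bun et al., 2014), with the Beta priors of Steinke and Ullman (2017) and the group privacy argument of Steinke and Ullman (2016).

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. We assume $K\ge2$ and $\varepsilon\in(0,1]$. The letters $C,c$ denote sufficiently large and sufficiently small universal constants. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything before round $t$. We use the probability density

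$$g(x)=\frac{324}{(3+x)^5},\qquad x>0.$$

Its first three moments are $1$, $3$ and $27$. It gives $[1,\infty)$ mass $(3/4)^4>1/4$, and $g'(x)/g(x)=-5/(3+x)$.

### 2.2 The Bandits with Expert Advice Problem

An oblivious adversary fixes the losses $\ell_t\in[0,1]^K$ and the advice $\mu_t^j$ in advance. The learner sees $\mu_t^1,\dots,\mu_t^N$ before choosing $I_t$, and may keep a hidden random state. Let $L_{(1)}\le\dots\le L_{(N)}$ be the sorted losses of the experts. For $m\in[N]$, the worst-case regret of an algorithm $\mathcal A$ against the $m$-th best expert is

$$\mathrm R^m_{\mathcal A}=\sup_{\ell,\mu}\Big(\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t)\Big]-L_{(m)}\Big).$$

We define $\overline{\mathrm R}^m_{\mathcal A}$ in the same way, with $\frac1m\sum_{r\le m}L_{(r)}$ in place of $L_{(m)}$. Thus $\mathrm R^m_{\mathcal A}\le\overline{\mathrm R}^m_{\mathcal A}$.

### 2.3 Differential Privacy

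Two advice tables $\mu,\mu'$ are *neighbors* if they differ only in the advice of one expert, in any number of rounds.

**Definition 1 (Expert Privacy).** An algorithm is $(\varepsilon,\delta)$-expert-private if, for every loss sequence, all neighbors $\mu,\mu'$ and every $E\subseteq[K]^T$,

$$\mathbb P_\mu[I_{1:T}\in E]\le e^\varepsilon\,\mathbb P_{\mu'}[I_{1:T}\in E]+\delta.$$

When $\delta=0$ we call it $\varepsilon$-expert-private.

Iterating the definition gives *group privacy*: if at most $r/\varepsilon$ experts change, the same inequality holds with parameters $(r,\delta e^r/\varepsilon)$.

## 3 Non-Private Rates with Private Experts

Our main result is that the rate of EXP4 is achievable against all but $O(\sqrt{KT\log(1/\delta)}/\varepsilon)$ of the experts.

**Theorem 1 (Approximate Expert Privacy).** *Let $\delta\in(0,1/2]$ and $m\ge C\sqrt{KT\log(1/\delta)}/\varepsilon$. There is an $(\varepsilon,\delta)$-expert-private algorithm $\mathcal A$ with*

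$$\mathrm R^m_{\mathcal A}=O\Big(\sqrt{KT\log(eN/m)}+\frac{KT\log(1/\delta)}{\varepsilon m}\Big)=O\big(\sqrt{KT\log(N/\delta)}\big).$$

Since $N\ge m\ge\sqrt T/\varepsilon$, the bound is $O(\sqrt{KT\log N})$ whenever $1/\delta$ is polynomial in $T/\varepsilon$. The losses can be protected at the same time.

**Corollary 2 (Private Experts and Private Losses).** *In the setting of Theorem 1, let $\varepsilon_0\in(0,1]$. There is an $(\varepsilon,\delta)$-expert-private algorithm that is also $\varepsilon_0$-locally private in the losses and has $\mathrm R^m_{\mathcal A}=O(\sqrt{KT\log(N/\delta)}/\varepsilon_0)$.*

*Proof.* Run the algorithm of Theorem 1 on independent bits $\tilde\ell_t(i)$ with means $\frac12+\frac{\varepsilon_0}4\ell_t(i)$. Each observed bit is $\varepsilon_0$-locally private, and expert privacy holds conditionally on $\tilde\ell$. The learner's expected total loss on $\tilde\ell$ is $\frac T2+\frac{\varepsilon_0}4\mathbb E\sum_t\ell_t(I_t)$. The sub-Gaussian maximal inequality over the best $m$ experts gives $\mathbb E\tilde L_{(m)}\le\frac T2+\frac{\varepsilon_0}4L_{(m)}+\sqrt{T\log m}$. Apply Theorem 1 and multiply by $4/\varepsilon_0$. ∎

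### 3.1 Proof of Theorem 1

Algorithm 1 gives each expert a weight in $[0,1]$ and steers the total weight towards $M\approx m/2$. It plays each action with probability roughly proportional to its weighted vote. Three further issues must be handled.

First, the probability of the played action depends on every expert. Using it as an importance weight would let one expert affect all the weights. We instead use a random variable $S_t$, which is the inverse of the action's vote times noise of constant size.

Second, normalizing the weights would couple the experts in the same way. We replace normalization by a random bit $B_t$ whose bias reflects the total weight.

Third, an expert who often supports unpopular actions is easy to detect. We charge each expert according to its share of the vote for the played action, as estimated by $S_t$, and retire it when its budget runs out.

Given a probability density $f$ on $(0,\infty)$, define

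$$p(y,\beta,s)=y^2f(ys)+\frac2K\int_y^{y+\beta}v\,g(vs)\,dv .\tag{1}$$

Its integral over $s>0$ is $y+2\beta/K$. In this section $f=g$ and $\beta=0$. The general form is used in Section 4.

---

**Algorithm 1: EXP4 with Retirement**

**Input:** target weight $M\in[N]$, learning rate $\eta$, budget $\Lambda\ge1$, exponent $q\in\{1,2\}$, density $f$, offset $\beta\ge0$.

**Initialize:** $b=\eta M$. Every expert is active, with $x_1(j)=\log(M/N)$.

**For** $t=1,\dots,T$:

1. Set $w_t(j)=1/(1+e^{-x_t(j)})$ for active experts and $w_t(j)=0$ for retired ones.
2. Set $V_t(i)=\sum_jw_t(j)\mu_t^j(i)$, $\;y_t(i)=V_t(i)+b$, $\;W_t=\sum_jw_t(j)$, and
$$F_t=b+\beta+\frac{(M/2-W_t)_+^2}{M},\qquad Z_t=\sum_iy_t(i)+2\beta+F_t .$$
3. Draw $(I_t,S_t)$ from the law with an atom of mass $F_t/Z_t$ at $(1,0)$ and density $p(y_t(i),\beta,s)/Z_t$ at $(i,s)\in[K]\times(0,\infty)$.
4. Independently draw a bit $B_t$ with mean $\min\{Z_t,2M\}/(4M)$.
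5. Play $I_t$ and observe $\ell_t(I_t)$. With $Y_t=4MB_tS_t$, define
$$\hat\ell_t(j)=\mu_t^j(I_t)\,\ell_t(I_t)\,\frac{Y_t}{1+5\eta Y_t}\quad(j\in[N]),\qquad \Delta_t=\ell_t(I_t)+2-8B_t .$$
6. Set $x_{t+1}(j)=x_t(j)+\eta(\Delta_t-\hat\ell_t(j))$ for active experts and $x_{t+1}(j)=x_t(j)$ for retired ones.
7. Set $\kappa_t(j)=w_t(j)\mu_t^j(I_t)\min\{bS_t,1\}$. Retire every $j$ with $\sum_{t'\le t}\kappa_{t'}(j)^q\ge\Lambda$.

---

A round takes $O(NK)$ time. We record three facts that are used throughout.

*The normalizer.* With $u=W_t/M$,

$$\frac{Z_t}{M}=u+\big(\tfrac12-u\big)_+^2+\rho,\qquad \rho=\frac{(K+1)b+3\beta}{M}.\tag{2}$$

For $u\le\frac12$ the first two terms sum to $\frac14+u^2$. Hence $Z_t\ge M/4$, and $Z_t$ is $1$-Lipschitz in $W_t$. The density of $(I_t,S_t,B_t)$ is $F_t$ or $p(y_t(I_t),\beta,S_t)$, multiplied by the probability of the realized bit and divided by $Z_t$. We call this multiplier the *common factor*. Its logarithm is $(8/M)$-Lipschitz in $Z_t$.

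*The noise.* Suppose $f$ has mean $1$ and second moment at most $3$. Let $E_i=\{I_t=i,\,S_t>0\}$ and $y=y_t(i)$. By (1),

$$\mathbb P_t[E_i]=\frac{y+2\beta/K}{Z_t},\quad \mathbb E_t[S_t\mathbb I\{E_i\}]\ge\frac1{Z_t},\quad \mathbb E_t[S_t\mid E_i]\le\frac1y,\quad \mathbb E_t[S_t^2\mid E_i]\le\frac3{y^2}.\tag{3}$$

*Neighbors.* Call $(I_t,S_t,B_t)_{t\le T}$ the *transcript*. Given the losses and the transcript, an expert's weights and charges depend only on its own advice. They do not depend on $\beta$. Fix neighbors $\mu,\mu'$, use primes for quantities computed from $\mu'$ along the same transcript, and let $d_t(i)=|V_t(i)-V'_t(i)|$. Only the changed expert contributes to $d_t$, and its total charge under either table is at most $\Lambda+1\le2\Lambda$. So, for every transcript,

$$|W_t-W_t'|\le1,\qquad d_t(i)\le1,\qquad \sum_{t=1}^T\big(d_t(I_t)\min\{bS_t,1\}\big)^q\le4\Lambda.\tag{4}$$

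For Theorem 1, put $h=\log(2/\delta)$ and use $f=g$, $\beta=0$, $q=2$ and

$$M\ge\frac{1100\sqrt{KTh}}{\varepsilon},\qquad \eta=\sqrt{\frac{\log(eN/M)}{KT}}+\frac{216h}{\varepsilon M},\qquad \Lambda=\frac1h\Big(\frac{\varepsilon b}{216}\Big)^2.\tag{5}$$

These choices give $\Lambda\ge\varepsilon b/216\ge h\ge1$. Let $D$ be the number of experts that are ever retired. The next three lemmas are proved in Appendices A and B.

**Lemma 3 (Privacy guarantee).** *With these parameters and $\eta\le1$, Algorithm 1 is $(\varepsilon,\delta)$-expert-private, even if the whole transcript is published.*

**Lemma 4 (Few retirements).** *With these parameters, $\mathbb E D=O(KTh/(\varepsilon^2M))$ and $\mathbb P[D>M]=O(1/(\varepsilon M))$.*

**Lemma 5 (Utility guarantee).** *Consider any inputs such that $\eta\le1/(36K)$, $\beta\le b$, and $f$ has mean $1$ and second moment at most $3$. For every set $J$ of $M$ experts, which may depend on the run,*

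$$\mathbb E\sum_t\ell_t(I_t)\le\mathbb E\Big[\frac1M\sum_{j\in J}\big(L_j+3T\,\mathbb I\{j\text{ is retired}\}\big)\Big]+\frac{1+2\log(N/M)}\eta+250\,\eta KT .$$

*Proof (of Theorem 1).* Take $M=\lfloor m/2\rfloor$ in (5). The claimed bound is of order $\eta KT$. If $\eta>1/(36K)$, it is met by always playing action $1$. Otherwise run Algorithm 1, which is private by Lemma 3. Let $J$ consist of $M$ of the best $2M$ experts, chosen to be unretired whenever $D\le M$. Lemma 5 gives $\mathrm R^m_{\mathcal A}\le252\,\eta KT+3T\,\mathbb P[D>M]$. By Lemma 4 the last term is $O(T/(\varepsilon M))=O(\eta KT)$. ∎

## 4 Upper Bounds under Pure Differential Privacy

Under pure privacy the threshold is linear in $T$, but only logarithmic in $K$.

**Theorem 6 (Pure Expert Privacy).** *Let $m\ge CT\log(K)/\varepsilon$. There is an $\varepsilon$-expert-private algorithm $\mathcal A$ with*

$$\mathrm R^m_{\mathcal A}=O\big(\sqrt{KT\log(eN/m)}\big).$$

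The new difficulty is that $S_t$ can be much smaller than the inverse vote, in which case the experts are undercharged. Pure privacy does not allow us to discard such transcripts as unlikely. We make them rare by concentrating $f$ near $1$. We then give them a second possible cause, the integral in (1), whose size is set by a secret random $\beta$. Raising $\beta$ by one covers the undercharging in all rounds at once. This shift is paid for only once, like the shift of the hidden threshold in the sparse vector technique (Dwork and Roth, 2014).

Let $\lambda=2\log(4K)$. Let $f_1$ be the probability density on $[0,2]$ proportional to $e^{\lambda(1-|x-1|)}-1$, and set

$$f=\Big(1-\frac1K\Big)f_1+\frac1Kg .$$

Since $f_1$ is symmetric about $1$, the density $f$ has mean $1$ and second moment at most $3$. The following lemma is proved in Appendix C.

**Lemma 7 (Shifting the offset).** *For this $f$, all $y,y'\ge b$ with $|y-y'|\le1$, all $\beta\ge0$ and all $s>0$,*

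$$p(y,\beta,s)\le p(y',\beta+1,s)\,\exp\Big(\frac{8\lambda}b\,|y-y'|\min\{bs,1\}\Big).$$

*Proof (of Theorem 6).* Take

$$M=\lfloor m/2\rfloor\ge\frac{192\lambda T}\varepsilon,\qquad \eta=\sqrt{\frac{\log(eN/M)}{KT}},\qquad q=1,\qquad \Lambda=\frac{\varepsilon b}{96\lambda}.$$

As before we may assume $\eta\le1/(36K)$. Then $K\le T$, so $\eta\ge1/T$ and $\Lambda\ge1$. Draw $\beta$ once from the exponential distribution with mean $3/\varepsilon$, keep it secret, and run Algorithm 1.

*Privacy.* Compare the density of a transcript under $(\mu,\beta)$ with its density under $(\mu',\beta+1)$. By (2) and (4), $|Z_t-Z_t'|\le4$. The common factors therefore contribute at most $32T/M\le\varepsilon/3$ to the log ratio.

The map $W\mapsto(M/2-W)_+^2/M$ is $1$-Lipschitz on $W\ge0$, so $F_t\le F_t'$. Rounds with $S_t=0$ thus add nothing further. By Lemma 7 and (4), the other rounds add at most $32\lambda\Lambda/b=\varepsilon/3$.

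The density $\pi$ of $\beta$ satisfies $\pi(\beta)=e^{\varepsilon/3}\pi(\beta+1)$. Hence, for every set $E$ of transcripts,

$$\mathbb P_\mu[E]=\int_0^\infty\pi(\beta)\,\mathbb P_{\mu,\beta}[E]\,d\beta\le e^\varepsilon\int_0^\infty\pi(\beta+1)\,\mathbb P_{\mu',\beta+1}[E]\,d\beta\le e^\varepsilon\,\mathbb P_{\mu'}[E].$$

*Utility.* By Markov's inequality, the event $\beta>b$ contributes at most $3T/(\varepsilon b)\le1/\eta$ to the regret. Now condition on a value $\beta\le b$.

The total charge in round $t$ is at most $b\,y_t(I_t)S_t$. By (3), it has conditional mean at most $b$ and conditional second moment at most $3b^2$. If $D>M$, the charges sum to more than $M\Lambda\ge2bT$. Chebyshev's inequality for martingales gives $\mathbb P[D>M]\le3/T$. Apply Lemma 5 with the same $J$ as in the proof of Theorem 1. ∎

## 5 Barriers to Competing with Better Experts

We now show that neither threshold can be lowered, and that the benchmark cannot be strengthened to an average for free. All lower bounds in this section hold even if the learner sees the whole vector $\ell_t$ after each round. The proofs are in Appendix D.

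### 5.1 On the Tightness of the Thresholds

**Theorem 8 (Linear regret below the threshold).**

1. *Let $T\ge C$, $0<\delta\le(\varepsilon/T)^2$ and $m\le\frac c\varepsilon\min\{\sqrt{KT\log(1/\delta)},\,T\}$. Every $(\varepsilon,\delta)$-expert-private algorithm has $\mathrm R^m_{\mathcal A}\ge T/20$.*
2. *Let $m\le T\log(K)/(6\varepsilon)$. Every $\varepsilon$-expert-private algorithm has $\mathrm R^m_{\mathcal A}\ge T/4$.*

### 5.2 Limits of Competing with an Average

Retiring a few good experts is harmless against the $m$-th best expert. Against the average of the best $m$, each retirement can cost order $T/m$. No algorithm avoids this cost.

**Theorem 9 (Average of the best $m$).** *Let $K\ge3$, $0<\delta\le(\varepsilon/T)^2$ and $C\sqrt{KT\log(1/\delta)}\le\varepsilon m\le cT$. Then*

$$\Omega\Big(\frac{KT^2\log(1/\delta)}{\varepsilon^2m^2}\Big)\le\inf_{\mathcal A}\overline{\mathrm R}^m_{\mathcal A}\le O\Big(\sqrt{KT\log(eN/m)}+\frac{KT^2\log(1/\delta)}{\varepsilon^2m^2}\Big),$$

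*where the infimum is over $(\varepsilon,\delta)$-expert-private algorithms.*

Two gaps remain, both for positive but super-polynomially small $\delta$. We do not know whether the term $KT\log(1/\delta)/(\varepsilon m)$ in Theorem 1 is then necessary. When $\log(1/\delta)>T/K$, Theorems 6 and 8 locate the threshold only up to a factor $\log K$.

## A Proofs of Lemmas 3 and 4

### A.1 Proof of Lemma 3

Fix the losses and neighbors $\mu,\mu'$. Let $\xi_t$ be the log ratio of the conditional densities of $(I_t,S_t,B_t)$ under $\mu$ and $\mu'$, given the earlier transcript. All probabilities below are under $\mu$. It suffices to show that $\mathbb P[\sum_t\xi_t>\varepsilon]\le\delta$. Note that $1\le216h/\varepsilon\le b\le M$.

*Step 1: one round.* Since $|Z_t-Z_t'|\le1$, the common factor contributes at most $8/M$ to $|\xi_t|$.

The derivative of $\log(y^2g(ys))$ with respect to $\log y$ is $2-5ys/(3+ys)\in[-3,2]$. Also $y_t(i)\le y_t'(i)+1\le2y_t'(i)$. So on $E_i$ the remaining contribution is at most

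$$3\,\Big|\log\frac{y_t(i)}{y_t'(i)}\Big|\le\frac{6\,d_t(i)}{y_t(i)}.$$

Next, $\sqrt{F_t}$ is $M^{-1/2}$-Lipschitz in $W_t$, and $F_t\le F_t'+1\le2F_t'$. So when $S_t=0$ the remaining contribution is $|\log(F_t/F_t')|\le3/\sqrt{MF_t}$.

Using $(a+a')^2\le2a^2+2a'^2$ and $Z_t\ge M/4$, we obtain

$$|\xi_t|\le\frac{14}b,\qquad \mathbb E_t\xi_t^2\le\frac{200}{M^2}+72\chi_t,\qquad\text{where }\chi_t=\sum_i\frac{d_t(i)^2}{Z_t\,y_t(i)} .$$

*Step 2: the budgets control $\sum_t\chi_t$.* Let $\zeta_t=(d_t(I_t)\min\{bS_t,1\})^2\in[0,1]$. Given $E_i$, with probability at least $1/4$ we have $S_t\ge1/y_t(i)$, and then $\min\{bS_t,1\}\ge b/y_t(i)$. Thus $\mathbb E_t\zeta_t\ge b^2\chi_t/4$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{t'\le t}(b^2\chi_{t'}/8-\zeta_{t'})\big)$ is a supermartingale. By (4), $\sum_t\zeta_t\le4\Lambda$. Markov's inequality shows that, with probability at least $1-e^{-h}=1-\delta/2$,

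$$\sum_t\chi_t\le\frac{8(4\Lambda+h)}{b^2}\le\frac{40\Lambda}{b^2}=\frac{40\,\varepsilon^2}{216^2\,h}.$$

*Step 3: concentration.* Let $\alpha=2h/\varepsilon\ge1$, so that $\alpha|\xi_t|\le1$. We use $e^x\le1+x+x^2$, valid for $x\le1$. Since $\mathbb E_te^{-\xi_t}=1$, it gives $\mathbb E_t\xi_t\le\mathbb E_t\xi_t^2$. Applying it again gives $\mathbb E_te^{\alpha\xi_t}\le\exp(2\alpha^2\mathbb E_t\xi_t^2)$. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_t\xi_t\le\frac h\alpha+2\alpha\sum_t\mathbb E_t\xi_t^2 .$$

When both events hold,

$$\sum_t\xi_t\le\frac\varepsilon2+\frac{800\,hT}{\varepsilon M^2}+\frac{4\cdot72\cdot40}{216^2}\,\varepsilon\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4 .\qquad∎$$

### A.2 Proof of Lemma 4

Let $H_t=\sum_j\kappa_t(j)^2$, so that $D\Lambda\le\sum_tH_t$. Since $w_t(j)\mu_t^j(i)\le1$, we have $H_t\le y_t(I_t)\min\{bS_t,1\}^2$. Given $E_i$, the variable $y_t(i)S_t$ has density $g$. Its second and third moments give

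$$\mathbb E_tH_t\le\sum_i\frac{y_t(i)}{Z_t}\cdot y_t(i)\cdot\frac{3b^2}{y_t(i)^2}\le\frac{12Kb^2}M,\qquad \mathbb E_tH_t^2\le\sum_i\frac{y_t(i)}{Z_t}\cdot y_t(i)^2\cdot\frac{27b^3}{y_t(i)^3}\le\frac{108Kb^3}M .$$

Therefore, by (5),

$$\mathbb E D\le\bar D:=\frac{12KTb^2}{M\Lambda}=\frac{12\cdot216^2\,KTh}{\varepsilon^2M}\le\frac M2 .$$

If $D>M$, then the martingale $\sum_t(H_t-\mathbb E_tH_t)$ exceeds $M\Lambda/2$. Its variance is at most $9b\Lambda\bar D$. Chebyshev's inequality and $\Lambda\ge\varepsilon b/216$ give

$$\mathbb P[D>M]\le\frac{18b}{M\Lambda}\le\frac{3888}{\varepsilon M}.\qquad∎$$

## B Proof of Lemma 5

Let $\phi(x)=\log(1+e^x)$ and $\Phi_t=\sum_{j=1}^N\phi(x_t(j))$. Then $\Phi_1\le M$.

*Step 1: one round.* We claim that

$$\mathbb E_t\Big[\ell_t(I_t)-\Delta_t+\frac{\Phi_{t+1}-\Phi_t}{\eta M}\Big]\le250\,\eta K.\tag{6}$$

Drop the index $t$ and write $u=W/M$, $z=Z/M$, $\bar z=\min\{z,2\}$ and $a=V\cdot\ell/M$. Note that $a\le u\le z$.

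For $v\le1$,

$$\phi(x+v)-\phi(x)=\log\big(1+\phi'(x)(e^v-1)\big)\le\phi'(x)(v+v^2).$$

Apply this to each active expert with $v=\eta(\Delta-\hat\ell(j))$, noting that $\phi'(x(j))=w(j)$. We have $\Delta\in[-6,3]$, $\;\hat\ell(j)^2\le\mu^j(I)Y^2$ and $\hat\ell(j)\ge\mu^j(I)(\ell(I)Y-5\eta Y^2)$. It follows that

$$\frac{\Phi_{t+1}-\Phi_t}{\eta M}\le u\Delta+72\eta u-\frac{V(I)\ell(I)Y}M+\frac{7\eta V(I)Y^2}M .$$

We bound the expectations one at a time.

- Since $\mathbb E_tB=\bar z/4$, we have $\mathbb E_t\Delta=\mathbb E_t\ell(I)+2(1-\bar z)$.
- Since $\mathbb P_t[I=i]\ge V(i)/Z$ for all $i$, we have $u\,\mathbb E_t\ell(I)\le z\,\mathbb E_t\ell(I)\le a+z-u$.
- By (3), $\mathbb E_t[V(I)\ell(I)Y]/M\ge a\bar z/z\ge a-(z-\bar z)$.
- By (3) and $\beta\le b$, we have $\mathbb E_t[S^2\mathbb I\{E_i\}]\le6/(Zy(i))$. Also $\mathbb E_t(4MB)^2\le4MZ$. Hence $\mathbb E_t[V(I)Y^2]/M\le24K$.

The left side of (6) is thus at most $G+72\eta u+168\eta K$, where

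$$G=(z-u)+(z-\bar z)+2(u-1)(1-\bar z).$$

In (2) we have $\rho\le(K+4)\eta\le3K\eta\le1/12$. There are three cases.

- If $u\le\frac12$, then $z\le\frac12+\rho$, so $G\le\frac14+\rho-(\frac12-\rho)\le2\rho$.
- If $u>\frac12$ and $z\le2$, then $G=\rho-2(u-1)^2-2\rho(u-1)\le\rho+\rho^2/2\le2\rho$.
- If $z>2$, then $G=2\rho-u$.

In the first two cases $72\eta u\le144\eta\le72\eta K$. In the third, $72\eta u\le u$. The total is always at most $(6+72+168)\eta K$, which proves (6).

*Step 2: the estimates are optimistic.* Convexity and the bound $e^x-1\le x/(1-x)$ for $x<1$ give

$$e^{\eta\hat\ell(j)}\le1+\mu^j(I)\ell(I)\,\frac{\eta Y}{1+4\eta Y}.$$

By (3), $\mathbb E_t[Y\mid E_i]\le Z/y(i)$. Jensen's inequality and $4\eta Z\ge b$ yield

$$\mathbb E_t\Big[\frac{Y\,\mathbb I\{E_i\}}{1+4\eta Y}\Big]\le\frac{y(i)+b}Z\cdot\frac Z{y(i)+4\eta Z}\le1 .$$

So $\mathbb E_te^{\eta\hat\ell_t(j)}\le e^{\eta\mu_t^j\cdot\ell_t}$. With $\hat L_j=\sum_t\hat\ell_t(j)$, this gives $\mathbb Ee^{\eta(\hat L_j-L_j)}\le1$ for every $j$. Two more uses of Jensen's inequality give

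$$\mathbb E\Big[\frac\eta M\sum_{j\in J}(\hat L_j-L_j)\Big]\le\mathbb E\log\Big(\frac1M\sum_{j=1}^Ne^{\eta(\hat L_j-L_j)}\Big)\le\log\frac NM .\tag{7}$$

*Step 3: comparison with $J$.* A retired expert skips at most $T$ updates, each of which is at most $3\eta$. Since $\phi(x)\ge x_+$,

$$\frac{\Phi_{T+1}}{\eta M}\ge\frac1{\eta M}\sum_{j\in J}x_{T+1}(j)\ge\sum_t\Delta_t-\frac{\log(N/M)}\eta-\frac1M\sum_{j\in J}\big(\hat L_j+3T\,\mathbb I\{j\text{ is retired}\}\big).$$

Sum (6) over $t$, and insert this bound, (7) and $\Phi_1\le M$. ∎

## C Proof of Lemma 7

We first show that, for all $x>0$ other than $1$ and $2$,

$$\Big|2f(x)+xf'(x)-\frac2Kg(x)\Big|\le8\lambda\min\{x,1\}\,f(x).\tag{8}$$

The expression inside the absolute value equals $(1-\frac1K)(2f_1+xf_1')+xg'/K$. The second term has absolute value $\frac{5x}{3+x}\cdot\frac gK\le5\min\{x,1\}f$. The first term vanishes for $x>2$.

For $x<2$, write $f_1(x)=c_0(e^{\lambda(1-|x-1|)}-1)$. Since $e^\lambda=16K^2$, $\;4\le\lambda\le2.1K$ and $g(2)>1/10$,

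$$c_0=\frac{\lambda}{2(e^\lambda-1-\lambda)}\le\frac1{10K}\le\frac{g(x)}K .$$

Hence $(1-\frac1K)(f_1+c_0)\le f$. Moreover $|f_1'|=\lambda(f_1+c_0)$ and

$$f_1=(f_1+c_0)\big(1-e^{-\lambda(1-|x-1|)}\big)\le\lambda x\,(f_1+c_0).$$

The first term therefore has absolute value at most $3\lambda xf\le6\lambda\min\{x,1\}f$. As $6\lambda+5\le8\lambda$, this proves (8).

Now let $d=y'-y$. For $r\in[0,1]$ put $y_r=y+rd$, $\;x=y_rs$ and $P(r)=p(y_r,\beta+r,s)$. The function $P$ is positive, continuous and piecewise smooth.

The upper limit of the integral in (1) is nondecreasing in $r$, because $d\ge-1$. This already proves the lemma if $d=0$. Otherwise, discard the contribution of the upper limit to the derivative and use (8) with $P(r)\ge y_r^2f(x)$. For almost every $r$,

$$P'(r)\ge d\,y_r\Big(2f(x)+xf'(x)-\frac2Kg(x)\Big)\ge-8\lambda|d|\,\frac{\min\{x,1\}}{y_r}\,P(r).$$

Since $y_r\ge b$, we have $\min\{x,1\}/y_r\le\min\{bs,1\}/b$. Integrating $(\log P)'$ over $[0,1]$ completes the proof. ∎

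## D Proofs for Section 5

### D.1 A random instance

Fix an integer $k$ with $K/4\le k\le K/2$. Label $2k$ of the actions by pairs $(a,\sigma)\in[k]\times\{\pm1\}$ and call them *risky*. Any other actions are *safe* and always have loss $5/12$. Draw $\theta_t(a)$ independently and uniformly from $[-1,1]$, and set

$$\ell_t(a,\sigma)=\frac{1-\sigma\theta_t(a)}2 .$$

There are $m'\ge1$ *informed* experts. All other experts give fixed advice. Let

$$r=\min\big\{\tfrac12\log(1/\delta),\ \max\{1,\varepsilon m'\}\big\}.$$

When $r\ge1$, we can split the informed experts into $n\le1+2\varepsilon m'/r$ groups of size at most $r/\varepsilon$.

Given $\theta$, independently for each round $t$ and group $\nu$, draw $A_{t,\nu}$ uniformly from $[k]$ and then a sign $X_{t,\nu}$ with mean $\theta_t(A_{t,\nu})$. Every expert in the group recommends $(A_{t,\nu},X_{t,\nu})$. The losses of an informed expert are independent across rounds, with mean $(1-\mathbb E\theta_t(a)^2)/2=1/3$.

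**Lemma 10.** *Let $T\ge3$ and $0<\delta\le(\varepsilon/T)^2$. On this instance, every $(\varepsilon,\delta)$-expert-private algorithm satisfies*

$$\mathbb E\sum_t\ell_t(I_t)\ge\frac{5T}{12}-200\Big(1+\varepsilon m'+\frac{(\varepsilon m')^2}{K\log(1/\delta)}\Big).$$

*Proof.* The hypotheses give $r\ge1$. Let $\tau$ be the number of rounds in which a risky action is played, and write $I_t=(a_t,\sigma_t)$ in those rounds. Define the score of group $\nu$ as

$$\Psi_\nu=\sum_{t\text{ risky}}\sigma_t\,\mathbb I\{A_{t,\nu}=a_t\}\big(X_{t,\nu}-\theta_t(a_t)\big).$$

*Low loss forces high scores.* Condition on the earlier rounds, the advice in round $t$ and the learner's coins. This fixes $I_t$. Suppose $n_+$ groups recommend $(a,+1)$ and $n_-$ recommend $(a,-1)$. Then $(1+\theta_t(a))/2$ has posterior $\mathrm{Beta}(1+n_+,1+n_-)$, so $\theta_t(a)$ has posterior mean

$$\bar\theta=\frac{n_+-n_-}{n_++n_-+2}.$$

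The sum of $X_{t,\nu}-\bar\theta$ over these groups equals $2\bar\theta$. Hence $\sum_\nu\mathbb E\Psi_\nu=2\,\mathbb E\sum_{t\text{ risky}}\sigma_t\theta_t(a_t)$, and

$$\mathbb E\sum_t\ell_t(I_t)=\frac{5T}{12}+\frac{\mathbb E\tau}{12}-\frac14\sum_\nu\mathbb E\Psi_\nu.\tag{9}$$

*Privacy forces low scores.* Fix $\nu$. Let $\alpha=k/(3n+2k)\le1/2$ and $U=\Psi_\nu-\alpha\tau/k$.

Consider a second run on the same losses in which group $\nu$ gives fixed advice, while $U$ is still computed from that group's original draws. Given $\theta$ and the actions of this run, the terms of $\Psi_\nu$ are independent and centered. They are bounded by $2$ and have second moment at most $1/k$. So $\mathbb Ee^{\alpha U}\le1$ in the second run.

For each fixed instance, $\{U>x\}$ is an event about the actions. Group privacy therefore shows that, in the real run,

$$\mathbb P[U>x]\le e^{r-\alpha x}+\frac{\delta e^r}\varepsilon\le e^{r-\alpha x}+\frac1T .$$

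Since $U\le2T$, integrating gives $\mathbb EU\le(r+1)/\alpha+2\le3r/\alpha$.

*Conclusion.* Insert this bound into (9). The coefficient of $\mathbb E\tau$ becomes $\frac1{12}-\frac{n\alpha}{4k}\ge0$. The expected loss therefore falls below $5T/12$ by at most

$$\frac{3nr}{4\alpha}\le3nr\Big(1+\frac nk\Big)\le9r+6\varepsilon m'+\frac{96(\varepsilon m')^2}{Kr}.$$

Finally, use $r\le1+\varepsilon m'$ and $1/r\le2/\log(1/\delta)+1/(\varepsilon m')$. ∎

Every instance in the next two proofs is drawn before the game starts. A lower bound on the average regret thus also bounds the worst case.

### D.2 Proof of Theorem 8

*Part 1.* Take $k=\lfloor K/2\rfloor$ and $m'=m$. There are $n\le1+2\varepsilon m\le T$ groups, and $L_{(m)}$ is at most the largest loss of a group. The sub-Gaussian maximal inequality gives $\mathbb EL_{(m)}\le T/3+\sqrt{T\log T}$. By Lemma 10, for small $c$ and large $T$,

$$\mathrm R^m_{\mathcal A}\ge\frac T{12}-200(1+cT+c^2T)-\sqrt{T\log T}\ge\frac T{20}.$$

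*Part 2.* Draw $a_1,\dots,a_T$ independently and uniformly from $[K]$, and let $\ell_t(i)=\mathbb I\{i\ne a_t\}$. Let $m$ experts recommend $a_t$ in every round and let the rest give fixed advice. Then $L_{(m)}=0$.

Let $P$ be the joint law of $(a_{1:T},I_{1:T})$. Let $P_0$ be the same law when these $m$ experts also give fixed advice. Group privacy gives $\mathrm{KL}(P\,\|\,P_0)\le\varepsilon m$.

Under $P_0$, the indicators $\mathbb I\{I_t=a_t\}$ are independent with mean $1/K$. Let $\bar p$ be their average mean under $P$. Data processing, the chain rule and convexity give

$$T\,\mathrm{kl}(\bar p,1/K)\le\varepsilon m\le\tfrac16T\log K,$$

where $\mathrm{kl}$ is the binary relative entropy. On the other hand, $\mathrm{kl}(\frac34,\frac1K)\ge\frac16\log K$. For $K=2$ the left side exceeds $0.13$, and for $K\ge3$ it is at least $\frac34\log K-0.57$. So $\bar p\le3/4$, and the regret is at least $T/4$. ∎

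### D.3 Proof of Theorem 9

*Upper bound.* Use (5) with $M=m$. Since $\varepsilon m\le T$, we have $KTh/(\varepsilon m)\le KT^2h/(\varepsilon m)^2$. So $\eta KT$ is within the claimed bound, and we may again assume $\eta\le1/(36K)$. Privacy follows from Lemma 3. Apply Lemma 5 with $J$ equal to the best $m$ experts. The regret is $O(\eta KT)+3T\,\mathbb ED/m$, and Lemma 4 bounds the last term by $O(KT^2h/(\varepsilon m)^2)$.

*Lower bound.* Take $k=\lfloor(K-1)/2\rfloor$, so that a safe action exists, and let every uninformed expert recommend it. With $c\le1/20000$, put

$$m'=\Big\lceil\frac{cKT\log(1/\delta)}{\varepsilon^2m}\Big\rceil .$$

The assumed range of $m$ gives $T\ge3$, $\;\varepsilon m'\ge1$ and $m'\le2cKT\log(1/\delta)/(\varepsilon^2m)\le m$.

The informed experts together with $m-m'$ others have expected average loss $\frac{5T}{12}-\frac{m'T}{12m}$. By Lemma 10,

$$\overline{\mathrm R}^m_{\mathcal A}\ge\frac{m'T}{12m}-400\,\varepsilon m'-\frac{200(\varepsilon m')^2}{K\log(1/\delta)}\ge\frac{m'T}m\Big(\frac1{12}-800c\Big)\ge\frac c{24}\cdot\frac{KT^2\log(1/\delta)}{\varepsilon^2m^2}.\qquad∎$$
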